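\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\hTheta}{\hat{\Theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Community Means in the Kuramoto Model]{Community Means in the Kuramoto Model: A Short Proof of the Mean-Field Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oscillators that synchronize within communities can often be described by one phase per community. Nguy\^en, Lee and Stolz formulated this reduction for the \emph{Kuramoto Stochastic Block Model} (KSBM) and deduced it from an averaging theorem for oscillators on random graphs. Here, we give a self-contained proof of their mean-field theorem in less than a page, for directed and undirected graphs and arbitrary initial phases. We average over a community first, which replaces the graph by its edge densities. One Lipschitz bound, Gr\"onwall's inequality and the fourth moment of a sum of independent variables then complete the argument. We also show that a scaling condition left implicit in the original statement cannot be omitted, and we briefly rederive the Gaussian reduction of the KSBM under its original closure assumptions.
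\end{abstract}

\maketitle

\section{Introduction}

Large systems of interacting units are usually observed through a few averages. To interpret such observations, one needs to know when the averages obey equations of their own.

\subsection{Motivation: Population Activity}

An electrode on the scalp records the combined activity of many neurons. If each population of neurons is internally synchronized, it is natural to model it as a single oscillator~\cite{BA}. The error of this description has two sources: the spread of phases within a population, and the irregularity of the connections. Our aim is to control both with as little machinery as possible.

\subsection{Kuramoto Stochastic Block Model}

Nguy\^en \emph{et al.}~\cite{NLS} studied this question for Kuramoto oscillators coupled along a stochastic block model (SBM). Their main reduction, the mean-field theorem~\cite[Theorem~2.5]{NLS}, states that if the phases in each of $n$ large communities lie within $\epsilon$ of one another, then the community means follow a Kuramoto equation on $n$ oscillators up to $O(\epsilon)$. It underlies their analysis of community detection by path signatures.

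Their proof replaces the random system by a deterministic system of the same size, and then expands each sine around the community means. The replacement rests on an averaging theorem of Chiba and Medvedev~\cite{CM}, quoted from~\cite[Lemma~1.1]{KVM}, which carries most of the work. Medvedev~\cite{Med} proves a version of that theorem for directed and sparse graphs through an $\ell^2$ energy estimate, which leads to a concentration problem for a quadratic form in the edge variables. Oliveira and Reis~\cite{OR} instead control the $\ell^\infty\to\ell^1$ norm of the centered adjacency matrix. Nagpal \emph{et al.}~\cite{Nag} study convergence in probability for identical oscillators.

A separate line of work sums the equations over each cluster of a fixed graph. Hancock and Gottwald~\cite{HG} do so within a collective coordinate ansatz. Bosnardo and de Aguiar~\cite{BA} observe that, once all phases in a module are replaced by their mean, the arrangement of edges between modules no longer matters.

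\subsection{Contribution 1: A Direct Proof of the Mean-Field Reduction}

Our proof starts from this last observation and makes it quantitative. From~\cite{CM,Med}, we borrow the idea of evaluating the random vector field along the deterministic trajectory. The simplification comes from measuring every error by its mean absolute value over a community.

In this norm, one Lipschitz bound controls both the spread within communities and the distance between the two trajectories. It replaces the trigonometric expansion and the energy estimate. Moreover, the random errors become averages of absolute values of sums along single rows of the adjacency matrix. By Jensen's inequality it suffices to treat one row at one time, and there the fourth moment computation from Cantelli's proof of the strong law applies. No quadratic form, matrix norm or exponential concentration inequality is needed, and dependence between rows plays no role.

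Averaging first also removes two steps of~\cite{NLS} that require more than the quoted theorem states: passing from close trajectories to close velocities, and treating the deterministic system as clustered.

\subsection{Contribution 2: Scaling and the Gaussian Reduction}

We add two complements, neither of which is used in the main proof. The first identifies which part of the reduction survives when the coupling within communities is arbitrarily strong. The second derives the Gaussian models of~\cite[Theorems~2.8 and~B.16]{NLS} from a single integration by parts. The Gaussian closure itself is that of Sonnenschein and Schimansky-Geier~\cite{SS}; see~\cite{SPRKS} for several populations.

\subsection{Outline}

Section~\ref{sec:model} defines the model and states the mean-field theorem (Theorem~\ref{thm:MF}), followed by the two complements. Section~\ref{sec:discussion} discusses their scope. The complete proof of Theorem~\ref{thm:MF} is Appendix~\ref{app:MF}.

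\section{Kuramoto Stochastic Block Model and its Reductions}\label{sec:model}

\subsection{Kuramoto Stochastic Block Model}

Let $N=nm$, and split $[N]=\{1,\dots,N\}$ into communities $G_1,\dots,G_n$ of size $m$. Node $i$ belongs to $G_{\phi(i)}$. Angle brackets denote averages. For $x\in\R^N$, we put $x_{G_r}=\avg{x_i}_{i\in G_r}$ and $x_G=(x_{G_1},\dots,x_{G_n})$.

\begin{definition}\label{def:KSBM}
(KSBM~\cite{NLS})\\
Let $A$ be a random binary matrix with $\mathbb{P}(A_{ij}=1)=P_{\phi(i)\phi(j)}$. Either all its entries are independent (the directed case), or it is symmetric and the entries with $i\le j$ are independent (the undirected case). Given couplings $C\in\R^{n\times n}$, independent frequencies $\omega_i\sim\mathcal{N}(\mu_{\phi(i)},\sigma^2)$ and fixed initial phases, the \emph{KSBM} is the solution $\Theta=(\theta_i)_{i\in[N]}$ of
\begin{equation}\label{eq:KSBM}
\dot\Theta=F(\Theta),\qquad
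F_i(x)=\omega_i+\sum_{j=1}^N A_{ij}C_{\phi(i)\phi(j)}\sin(x_j-x_i).
\end{equation}
\end{definition}

Loops have no effect on the dynamics. In the \emph{assortative KSBM}, a variant from~\cite{NLS}, each community is a complete graph and all couplings equal $\kappa/N$ with $\kappa>0$. Each node independently selects a uniformly random node outside its community, and the two are joined by an undirected edge.

Phases are lifted to $\R$, so that their means are defined.

\begin{definition}
(Clustered State)\\
The KSBM is \emph{$\epsilon$-clustered at time $t$} if $|\theta_i(t)-\theta_j(t)|\le\epsilon$ whenever $\phi(i)=\phi(j)$.
\end{definition}

\subsection{Analysis of the Community Means}

\subsubsection{Mean-Field KSBM}

As in~\cite{NLS}, we let $m\to\infty$ with $n,P,\mu,\sigma$ fixed, and we condition on the frequencies, so that only the graph is random. All we require of the frequencies is $\omega_{G_r}\to\mu_r$. This holds for almost every sample, because $\E(\omega_{G_r}-\mu_r)^4=3\sigma^4/m^2$ is summable.

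The deterministic model $\hTheta$ has the same initial phases as $\Theta$ and solves\footnote{The difference inside the sine is printed in the opposite order in~\cite[Equation~2]{NLS}. We use the sign that agrees with Equation~\ref{eq:KSBM} and with~\cite{KVM}.}
\[
\dot{\htheta}_i=\omega_i+\sum_{j=1}^N P_{\phi(i)\phi(j)}C_{\phi(i)\phi(j)}\sin(\htheta_j-\htheta_i).
\]
The couplings have the mean-field scaling: for some $K$ independent of $m$,
\begin{equation}\label{eq:scaling}
|C_{rs}|\le K/N\qquad\text{for all }r,s\in[n].
\end{equation}
For $r\ne s$, this is the hypothesis $\avg{C_{rs}P_{rs}}_{r\ne s}=O(1/N)$ of~\cite{NLS}.\footnote{We set $C_{rs}=0$ when $P_{rs}=0$, which changes nothing. If the couplings have both signs, the average is read with absolute values, as is needed to sum the errors in~\cite{NLS}.} For $r=s$, it enters~\cite{NLS} through the quoted averaging theorem, in which every edge has weight of order $1/N$. Proposition~\ref{prop:necessary} shows that the statement is false without it.

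\begin{theorem}\label{thm:MF}
(Mean-Field KSBM)\\
Assume the scaling~\eqref{eq:scaling}, fix $T>0$, and define
\[
M_r(\psi)=\mu_r+m\sum_{s=1}^nP_{rs}C_{rs}\sin(\psi_s-\psi_r),\qquad\psi\in\R^n.
\]
There are random variables $\delta_m$, tending to zero almost surely, such that
\begin{equation}\label{eq:MF}
\bigl|\dot\theta_{G_r}(t)-M_r(\htheta_G(t))\bigr|\le 2K\epsilon+\delta_m
\end{equation}
for every $r\in[n]$, every $\epsilon>0$ and every $t\in[0,T]$ at which $\Theta$ is $\epsilon$-clustered.
\end{theorem}
\begin{proof}
Appendix~\ref{app:MF}.
\end{proof}

For fixed $\epsilon$, the error is almost surely at most $(2K+1)\epsilon$ for all large $m$, which is~\cite[Theorem~2.5]{NLS}. Nothing is assumed about clustering before time $t$. The variable $\delta_m$ does not change when the same multiple of $2\pi$ is added to $\theta_i$ and $\htheta_i$, so any lifts that exhibit the clustering at time $t$ may be used.

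The first step of the proof already gives a closed equation for the means, valid at all times.

\begin{proposition}\label{prop:closed}
(Closed Mean-Field Equation)\\
Under the scaling~\eqref{eq:scaling}, there are $\eta_m\to0$ almost surely such that
\[
\bigl|\dot\theta_{G_r}(t)-M_r(\theta_G(t))\bigr|\le2K\epsilon+\eta_m
\]
at every $t\ge0$ at which $\Theta$ is $\epsilon$-clustered. If the edges within communities are undirected, this holds with no condition on the couplings $C_{rr}$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:strong}.
\end{proof}

In contrast, the comparison with $\hTheta$ does require a bound on $C_{rr}$.

\begin{proposition}\label{prop:necessary}
(Role of the Intra-Community Scaling)\\
In both the directed and the undirected case, there are KSBMs with nonnegative couplings satisfying~\eqref{eq:scaling} for $r\ne s$, for which the conclusion of Theorem~\ref{thm:MF} fails, even with $2K$ replaced by any other constant.
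\end{proposition}
\begin{proof}
Appendix~\ref{app:strong}.
\end{proof}

\subsubsection{Gaussian KSBM}

To describe the formation of clusters, Nguy\^en \emph{et al.} use a moment closure. In this subsection the frequencies and initial phases are also random, and we write
\[
\vartheta_r=\avg{\E\theta_i}_{i\in G_r},\qquad
V_r=\avg{\Var\theta_i}_{i\in G_r},\qquad
\beta_r=2\avg{\Cov(\theta_i,\omega_i)}_{i\in G_r}.
\]

\begin{hypothesis}\label{hyp:gauss}
(Gaussian Closure)\\
At time $t$, the phases are independent of one another and of $A$, and $\theta_i(t)\sim\mathcal{N}(\vartheta_r,V_r)$ for $i\in G_r$.
\end{hypothesis}

This is~\cite[Hypothesis~2.6]{NLS}, together with the independence from the edges that is used in the computations there.

\begin{theorem}\label{thm:gauss}
(Gaussian KSBM)\\
For a KSBM or an assortative KSBM, at any time at which Hypothesis~\ref{hyp:gauss} holds,
\begin{align*}
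\dot\vartheta_r&=\mu_r+\sum_{s=1}^n w_{rs}\,e^{-(V_r+V_s)/2}\sin(\vartheta_s-\vartheta_r),\\
\dot V_r&=\beta_r-2V_r\sum_{s=1}^n w_{rs}\,e^{-(V_r+V_s)/2}\cos(\vartheta_s-\vartheta_r),
\end{align*}
where $w_{rr}=(m-1)P_{rr}C_{rr}$ and $w_{rs}=mP_{rs}C_{rs}$ for $s\ne r$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:gauss}.
\end{proof}

In the assortative KSBM, $P_{rs}=2q-q^2$ for $r\ne s$, where $q=1/(m(n-1))$. Up to factors $1+O(1/m)$, the weights are therefore $w_{rr}=\kappa/n$ and $w_{rs}=2\kappa/(N(n-1))$, which gives the equations of~\cite[Theorem~B.16]{NLS}. Dropping the edges between communities and letting $m\to\infty$ gives the dominated equation of~\cite[Theorem~2.8]{NLS},
\begin{equation}\label{eq:dominated}
\dot V=\beta-\frac{2\kappa}{n}Ve^{-V}.
\end{equation}

Hypothesis~\ref{hyp:gauss} alone does not bound $\beta_r$: the phases $\theta_i=\lambda(\omega_i-\mu_r)$ give $\beta_r=2\lambda\sigma^2$ for any $\lambda$. The proof in~\cite{NLS} makes a further modelling assumption, which we state separately.

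\begin{hypothesis}\label{hyp:offset}
(Steady State Offsets)\\
For $i\in G_r$, we have $\E[\theta_i-\vartheta_r\mid\omega_i]=\arcsin\bigl(n(\omega_i-\mu_r)/\kappa\bigr)$, with $\arcsin$ set to zero outside $[-1,1]$.
\end{hypothesis}

\begin{corollary}\label{cor:steady}
(Steady State Variance)\\
Under Hypothesis~\ref{hyp:offset}, all $\beta_r$ equal one constant $\beta\in[0,\pi\sigma^2n/\kappa]$, which is positive if $\sigma>0$. If $e\pi\sigma^2n^2<2\kappa^2$, then Equation~\ref{eq:dominated} has a stable steady state $V^{SS}\le v^*$, where $v^*$ is the least solution of $v=\frac\pi2(\sigma n/\kappa)^2e^v$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:gauss}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof separates the two roles of the graph. At a clustered state, the graph affects the velocities of the community means only through its edge densities, up to $O(\epsilon)$. Finer information is needed only to follow the trajectory before the clusters form, and independence within each row supplies it. The clustering hypothesis can also be weakened. We use only $\avg{|\theta_i-\theta_{G_r}|}_{i\in G_r}\le\epsilon$, so a phase variance of at most $\epsilon^2$ in each community is enough.

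As in~\cite{NLS}, the mean-field theorem assumes clustering and does not establish it. The Gaussian statements likewise remain conditional, and we do not claim that the dynamics preserves either closure hypothesis. Finally, the methods of~\cite{Med,OR} also handle sparse graphs with edge weights much larger than $1/N$. That setting lies outside the theorem considered here.

\appendix
\section{Proofs and Technical Results}

\subsection{Mean-Field KSBM}\label{app:MF}

\begin{proof}
\textbf{Theorem~\ref{thm:MF}}\\
We use the norm $\|x\|=\max_r\avg{|x_i|}_{i\in G_r}$, which satisfies $|x_{G_r}|\le\|x\|$. Since the sine is $1$-Lipschitz, $|F_i(x)-F_i(y)|\le\frac KN\sum_j(|x_j-y_j|+|x_i-y_i|)$. Averaging over a community gives, for every graph,
\begin{equation}\label{eq:lip}
\|F(x)-F(y)\|\le2K\|x-y\|.
\end{equation}

\emph{Step 1: edge densities.} Let $p_{rs}=\avg{A_{ij}}_{i\in G_r,\,j\in G_s}$. For $\psi\in\R^n$, the state $y_i=\psi_{\phi(i)}$ satisfies
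\[
F(y)_{G_r}=\omega_{G_r}+m\sum_{s=1}^np_{rs}C_{rs}\sin(\psi_s-\psi_r).
\]
This differs from $M_r(\psi)$ by at most $\eta_m=\max_r|\omega_{G_r}-\mu_r|+K\max_{r,s}|p_{rs}-P_{rs}|$. By~\eqref{eq:lip}, for every $x$,
\begin{equation}\label{eq:density}
|F(x)_{G_r}-M_r(\psi)|\le2K\|x-y\|+\eta_m.
\end{equation}
Take $x=\Theta(t)$ and $\psi=\htheta_G(t)$, and put $u(t)=\|\Theta(t)-\hTheta(t)\|$. At a clustered time, each $\theta_i$ with $i\in G_s$ is within $\epsilon$ of $\theta_{G_s}$, which is within $u(t)$ of $\htheta_{G_s}$. Hence the left side of~\eqref{eq:MF} is at most $2K\epsilon+2Ku(t)+\eta_m$.

\emph{Step 2: trajectories.} We have $\dot\Theta-\dot{\hTheta}=F(\Theta)-F(\hTheta)+\xi$, where
\[
\xi_i(t)=\sum_{j=1}^N(A_{ij}-P_{\phi(i)\phi(j)})\,C_{\phi(i)\phi(j)}\sin(\htheta_j(t)-\htheta_i(t)).
\]
As $u(0)=0$, the bound~\eqref{eq:lip} gives $u(t)\le2K\int_0^tu+\int_0^T\|\xi\|$ on $[0,T]$. By Gr\"onwall's inequality, \eqref{eq:MF} holds with
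\[
\delta_m=\eta_m+2Ke^{2KT}\int_0^T\|\xi(t)\|\,dt.
\]

\emph{Step 3: fourth moments.} Let $S=\sum_jX_j$ be a sum of at most $N$ independent centered variables with $|X_j|\le c/N$. Then
\[
\E S^4=\sum_j\E X_j^4+3\sum_{j\ne k}\E X_j^2\,\E X_k^2\le3c^4/N^2.
\]
If $Z_m$ is any average of such variables $|S|$, however dependent, Jensen's inequality gives $\E Z_m^4\le3c^4/N^2$. Thus $\E\sum_mZ_m^4<\infty$, and $Z_m\to0$ almost surely.

The entries in one row of $A$ are independent and $\hTheta$ is deterministic. So this applies, with $c=n$ and $c=K$ respectively, to the averages on the right of
\[
|p_{rs}-P_{rs}|\le\Bigl\langle\Bigl|\sum_{j\in G_s}\frac{A_{ij}-P_{rs}}m\Bigr|\Bigr\rangle_{i\in G_r},
\qquad
\int_0^T\|\xi(t)\|\,dt\le nT\,\bigl\langle|\xi_i(t)|\bigr\rangle_{i\in[N],\,t\in[0,T]}.
\]
Therefore $\eta_m\to0$ and $\delta_m\to0$ almost surely.
\end{proof}

\begin{remark}
The theorem also holds for the assortative KSBM with fixed $\kappa$. There, at most $2N$ entries of $A$ between communities are nonzero, so $\sum_{i,j}|A_{ij}-P_{\phi(i)\phi(j)}|\le4N$. The deterministic bounds $|p_{rs}-P_{rs}|\le4n/m$ and $\|\xi\|\le4\kappa/m$ then replace Step~3.
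\end{remark}

\subsection{Strong Intra-Community Coupling}\label{app:strong}

\begin{proof}
\textbf{Proposition~\ref{prop:closed}}\\
Take $x=\Theta(t)$ and $\psi=\theta_G(t)$ in~\eqref{eq:density}. If the edges within communities are undirected, the terms $(i,j)$ and $(j,i)$ with $i,j\in G_r$ cancel in $F(x)_{G_r}$. We may then set every $C_{rr}$ to zero before applying~\eqref{eq:density}, without changing its left side.
\end{proof}

\begin{remark}
Suppose the graph is undirected and both $\Theta$ and $\hTheta$ are $\epsilon$-clustered on all of $[0,T]$. The proposition applies to both, since $\hTheta$ is a KSBM on the complete graph. As $M$ is $2K$-Lipschitz in the maximum norm, Gr\"onwall's inequality gives $|\theta_{G_r}-\htheta_{G_r}|\le(4K\epsilon+2\eta_m)Te^{2KT}$. In this situation, \eqref{eq:MF} holds with error $O(\epsilon+\eta_m)$ for arbitrary $C_{rr}$.
\end{remark}

The counterexample starts from an unclustered state, at which $\hTheta$ is in unstable equilibrium.

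\begin{proof}
\textbf{Proposition~\ref{prop:necessary}}\\
Let $n=3$, let $m$ be even and let all frequencies vanish. Take $P_{rr}=1$, $P_{rs}=1/2$ for $r\ne s$, and the symmetric couplings
\[
C_{12}=C_{13}=1/m,\qquad C_{23}=0,\qquad C_{rr}=a/m,
\]
with $a=a(m)$ to be chosen. Start $i\in G_1$ at $s_i\pi/2$, where the signs $s_i=\pm1$ sum to zero. Start $G_2$ at $\pi/4$ and $G_3$ at $5\pi/4$. All forces in the deterministic model cancel, so $\htheta_G(t)=\psi^0=(0,\pi/4,5\pi/4)$ for all $t$.

Fix $m$ and a graph with $p_{12}>p_{13}$. We show that $\Theta$ clusters quickly when $a$ is large. Let $D$ be the phase diameter of a community. The other communities exert a force of at most $2$ on each node, and $\sin v+\sin w\ge\sin(v+w)$ for $v,w\in[0,\pi]$. Comparing the two extreme phases gives
\[
\dot D\le4-a\sin D\qquad\text{for almost every $t$ with }D\le\pi.
\]
For large $a$, the right side is at most $-\frac a2\sin D$ on $[10/a,\pi-10/a]$. Thus a diameter below $\pi-10/a$ is at most $10/a$ after a time $O(a^{-1}\log a)$, and remains so. In particular, $G_2$ and $G_3$ always have diameter at most $10/a$, and their phases have speed at most $12$.

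For $i\in G_1$, write $\theta_i(\tau/a)=s_i(\pi/2-z_i(\tau)/a)$. As $a\to\infty$, the equations for $z$ converge locally uniformly to
\[
z_i'=z_{G_1}+h_i,\qquad z_i(0)=0,\qquad
h_i=\frac1{\sqrt2\,m}\Bigl(\sum_{j\in G_2}A_{ij}-\sum_{j\in G_3}A_{ij}\Bigr).
\]
The solution is $z_i=h_i\tau+h_{G_1}(e^\tau-1-\tau)$, and $h_{G_1}=(p_{12}-p_{13})/\sqrt2>0$. Hence all $z_i$ exceed $6$ at some $\tau$. By continuous dependence, for large $a$ the diameter of $G_1$ is below $\pi-10/a$ at time $\tau/a$. There are finitely many graphs for each $m$, so we can choose $a(m)$ such that $\Theta$ is $(1/m)$-clustered at all times $t\ge1/m$ whenever $p_{12}>p_{13}$.

The probability of $p_{12}>p_{13}$ tends to $1/2$. With probability at least $1/2$, it therefore occurs for infinitely many $m$. Suppose~\eqref{eq:MF} held along these $m$, with any constant in place of $2K$. The community means have speed at most $2$ because internal forces cancel, so we would obtain $\theta_G(t)\to\psi^0+tM(\psi^0)$. Comparing~\eqref{eq:MF} with Proposition~\ref{prop:closed} would then give
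\[
M(\psi^0+tM(\psi^0))=M(\psi^0)\qquad\text{for }0<t\le T.
\]
Since $M(\psi^0)=(0,-\sqrt2/4,\sqrt2/4)$, the second coordinate reads $\sin(\pi/4-\sqrt2\,t/4)=\sin(\pi/4)$. This is false for small $t>0$.
\end{proof}

\subsection{Gaussian KSBM}\label{app:gauss}

\begin{proof}
\textbf{Theorem~\ref{thm:gauss}}\\
Let $i\in G_r$. Since $\dot\theta_i-\omega_i$ is bounded, we may differentiate under the expectation:
\[
\tfrac{d}{dt}\E\theta_i=\E\dot\theta_i,\qquad
\tfrac{d}{dt}\Var\theta_i=2\E[(\theta_i-\vartheta_r)\dot\theta_i].
\]
For $j\in G_s$ with $j\ne i$, the Gaussian characteristic function and integration by parts in $\theta_i$ (Stein's identity) give
\[
\E e^{\imath(\theta_j-\theta_i)}=e^{\imath(\vartheta_s-\vartheta_r)-(V_r+V_s)/2},\qquad
\E[(\theta_i-\vartheta_r)\sin(\theta_j-\theta_i)]=-V_r\,\E\cos(\theta_j-\theta_i).
\]
Insert Equation~\ref{eq:KSBM}, replace $A_{ij}$ by $P_{rs}$ using independence, sum over $j\ne i$ and average over $i\in G_r$.
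\end{proof}

\begin{proof}
\textbf{Corollary~\ref{cor:steady}}\\
Let $X\sim\mathcal{N}(0,\sigma^2)$. Since $0<x\arcsin x\le\frac\pi2x^2$ for $0<|x|\le1$,
\[
0\le\beta_r=2\E[X\arcsin(nX/\kappa)]\le\pi\sigma^2n/\kappa,
\]
and $\beta_r>0$ if $\sigma>0$. The function $g(v)=ve^{-v}$ maps $[0,1)$ onto $[0,1/e)$ with $g'>0$, and
\[
\frac{n\beta}{2\kappa}\le\frac\pi2\Bigl(\frac{\sigma n}\kappa\Bigr)^2<\frac1e.
\]
The preimages in $[0,1)$ of the first two numbers are $V^{SS}$ and $v^*$. Hence $V^{SS}\le v^*$, and $g'(V^{SS})>0$ gives stability.
\end{proof}

\end{document}
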